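# Custom Gradient Estimators in Large Networks: What Survives of the Straight-Through Disguise

Claude

*Autonomous unpublished manuscript*

## Abstract

Schoenbauer, Moro, Lew and Howard showed that one training step with a custom gradient estimator matches a step with the straight-through estimator (STE) up to a second-order error. They argued that whole runs therefore agree at any network size. We determine what happens over whole runs as the input dimension grows, for smooth networks with a quantized first layer and Gaussian inputs. Under Adam with a long second-moment memory, every bounded, uniformly positive Lipschitz estimator has the learning curve of the STE. Under SGD, an estimator acts as the STE plus an explicit potential, and it can beat the long-run loss of the STE at every constant learning rate. Under neither optimizer do the weights agree. No row-wise update rule that separates from an STE run early on, even by an exponentially small amount, can continue to track it. Finally, the disagreement is universal: swapping the estimator under Adam changes exactly the same fraction of quantized weights as a vanishing change to the learning rate.

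## 1 Introduction

**Why gradient estimators matter.** Rounding has no useful derivative, so quantization-aware training (QAT) substitutes a gradient estimator in the backward pass. Many estimators have been designed to improve on the STE [4]. Schoenbauer et al. [20] argued that this effort is unnecessary for weights, because each such estimator imitates the STE after a change of coordinates.

**The unresolved point is network size.** Their theorems bound the misalignment created in one step by a term quadratic in the learning rate, plus a term that compares the gradients of the two networks. They expect the second term to stay small in networks of any size. Yet in their ResNet50 experiments, swapping the estimator changes 28–31% of the quantized weights, and a 1% change of learning rate changes about 24%. Accuracy moves little. One-step bounds explain neither observation.

**We prove four results in the high-dimensional limit:**

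1. Under Adam, custom estimators and the STE have the same learning curve (Theorem 5.1).
2. Under SGD, a custom estimator is the STE plus a potential (Theorem 5.1). In binary regression this potential can bring the loss arbitrarily close to the optimum, which the STE does not approach on average at any constant learning rate (Theorem 5.2).
3. Every row-wise rule that separates from an STE run early on ends up disagreeing with it on a positive fraction of weights (Theorem 5.3). This includes both constructions of [20].
4. The disagreement caused by an estimator swap under Adam follows one curve, independent of the estimator. A vanishing change of learning rate produces the same curve (Theorem 5.4).

**What this means in practice.** In this model, the advice to use the STE is correct for Adam and can be costly for SGD. Weight agreement does not measure how similar two training methods are.

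## 2 Background and Related Work

**Quantizers and estimators.** The quantizer $Q$ is a nondecreasing step function, applied coordinatewise. It jumps by $\Delta$ at each point of a finite nonempty set $\mathcal B$ of boundary points, spaced $\Delta$ apart. We write $\varphi=\hat Q'$ for the gradient estimator, so the STE is $\varphi=1$. Throughout, $\varphi$ is Lipschitz and $0<L_-\le\varphi\le L_+$.

**The mirror map.** For SGD we also assume that $\varphi'$ is Lipschitz and that $\varphi$ is the same on every finite bin. As in [20], there are then a constant $\alpha>0$ and an increasing bijection $M$ with $M'=\alpha/\varphi$ that fixes $\mathcal B$. Thus $Q\circ M=Q$. For binary quantizers $\alpha=1$. A related change of variables underlies the mirror-descent view of QAT [1].

**Theory of STE training.** The closest limit theorem is due to Ichikawa, Kashiwamura and Sakata [14]. They derive a diffusion for a single SGD run with the STE in high-dimensional linear regression. Eamaz [10] studies where straight-through SGD ends in finite networks. Our subject is the comparison between estimators and the joint behavior of two runs.

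**Sensitivity of training.** Experiments show that tiny perturbations can separate training runs [15, 17, 21]. Square-root amplification of small differences is known for networks of binary neurons [22], and across depth for quantized activations [6]. In turbulence, separation that survives as its cause vanishes is called spontaneous stochasticity [5].

**Borrowed tools.** We use Gaussian conditioning [7], Gebelein's inequality [11], and the rotation argument of Kindler and O'Donnell [16]. Our uniqueness proof follows the holomorphic contraction idea of Earle and Hamilton [9].

## 3 Training Terminology for Large Quantized Networks

**The network.** The first layer has latent weights $w\in\mathbb R^{d\times p}$, with $p$ fixed. An input $x\sim N(0,I_d)$ gives preactivations $h=Q(w)^\top x/\sqrt d$. Its label depends on $h^*=\theta^\top x/\sqrt d\in\mathbb R^{p_*}$ and on independent noise $z\sim N(0,1)$.

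The rows of $\theta$ are i.i.d. and bounded, with second-moment matrix $I$. The initial rows of $w$ are i.i.d. $N(0,I_p)$ and independent of $\theta$. All later layers are fixed and absorbed into the loss $\ell(h,h^*,z)$. With $R=\nabla_h\ell$, we assume:

- **(A1)** $\ell$ is smooth, and it and all its derivatives grow at most polynomially.
- **(A2)** $\mathbb E_zR_j(h,h^*,z)^2>0$ for all $j,h,h^*$.
- **(A3)** For every $u\ne0$, the function $u\cdot R$ depends on $h$.

Examples are linear regression and two-layer tanh networks with nonzero output weights, with squared loss, a teacher of the same form, and additive label noise.

**The optimizers.** Each step uses $B=\lfloor d/n\rfloor$ fresh examples. Up to a fixed scale, the gradient for quantized row $i$ at step $k$ is $\xi_k=B^{-1/2}\sum_{a=1}^Bx_{a,i}R_a$. Put $a_{kl}(\beta)=(1-\beta)\beta^{k-l}/(1-\beta^{k+1})$ and, coordinatewise,

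$$m_k=\sum_{l\le k}a_{kl}(\beta_1)\varphi(w_l)\xi_l,\qquad s_k^2=\sum_{l\le k}a_{kl}(\beta_2)\varphi(w_l)^2\xi_l^2 .$$

SGD with momentum sets $w_{k+1}=w_k-\eta m_k$. Adam sets $w_{k+1}=w_k-\eta m_k/s_k$, with its stabilizing constant set to zero as in [20].

**The scaling.** Fix $\gamma,T>0$, $\beta_1\in[0,1)$ and $\nu\in(1/2,1)$. We take

$$\eta=\gamma/\sqrt n,\qquad \beta_2=1-n^{-\nu},\qquad k\le Tn .$$

A run thus uses about $Td$ examples and moves each weight by order one. We let $d\to\infty$ and then $n\to\infty$, so the layer is large compared with the batch.

## 4 Intuition

**A hall of mirror rooms.** In the picture of [20], a weight walks through a room while its reflection leaves by the same door at the same time. Now imagine $d$ such rooms, with floors shaken by the minibatch. The shaking on each side of the mirror depends on which rooms everyone on that side occupies.

If a fraction $\delta$ of the reflections are in the wrong room, every pair is shaken apart with variance proportional to $\delta$ per unit time. The fraction of pairs that straddle a door is proportional to the typical gap. Heuristically, then,

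$$\delta(t)\approx c\Big(\int_0^t\delta(s)\,ds\Big)^{1/2}.$$

One solution is $\delta=0$, the perfect mirror. Another is $\delta=c^2t/2$. We prove that very small imperfections select the second solution, which retains no memory of their size.

**Why the optimizer matters.** Under SGD, the second-order errors have a preferred sign at each location. There are about $n$ of them, each of order $1/n$, and they add up to a force. Adam divides out $\varphi$ before this force can arise.

## 5 Main Results

### 5.1 Definitions and Notation

**The models.** STE-net uses $\varphi=1$, learning rate $\eta$ and initial weights $w_0$. We compare it with a second run, marked by primes, on the same minibatches.

| Second run | Estimator | Learning rate | Start | Reported weight $w'$ |
|---|---|---|---|---|
| $\hat Q$-net, Adam | $\varphi$ | $\eta$ | $w_0$ | its weight |
| $\hat Q$-net, SGD | $\varphi$ | $\eta/\alpha$ | $M^{-1}(w_0)$ | $M$ of its weight |
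| lr-tweak | $1$ | $(1+\varepsilon_n)\eta$ | $w_0$ | its weight |

The first two rows are the constructions of [20]. In the third, $e^{-n}\le|\varepsilon_n|\to0$.

We call $\varphi$ *curved* if, on some interval $[b,b+x_0]$ with $b\in\mathcal B$, it agrees with a nonconstant function analytic near $b$. An example for $Q=\mathrm{sign}$ is $0.01+\mathrm{sech}^2w$.

More generally, a *rule* computes each quantized row as $q_k'=F_k(w_0,\xi_0',\dots,\xi'_{k-1})\in Q(\mathbb R)^p$. The maps $F_k$ may depend on $n$. We require only that they be almost surely continuous under the law defined next.

**The one-row recursion.** From now on $\theta$, $w_k$ and $q_k=Q(w_k)$ denote a single row. Put $\omega=(\theta,w_0)$, $v_k=(q_k,\theta)$ and $G_k=\mathbb Ev_kv_k^\top$. For $(h,h^*)\sim N(0,G)$ define

$$\mathcal L(G)=\mathbb E\ell,\qquad H(G)=\mathbb E\nabla_{(h,h^*)}R,\qquad \Sigma(G)=\mathbb ERR^\top .$$

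Feed the two optimizers the gradients

$$\xi_k=N_k+n^{-1/2}H(G_k)v_k,\qquad \xi'_k=N'_k+n^{-1/2}H(G'_k)v'_k. \tag{1}$$

Here $(N_k,N_k')$ is centered Gaussian and independent of the past. Its covariance is the second-moment matrix of $(R,R')=(R(h,h^*,z),R(h',h^*,z))$, where $(h,h',h^*)$ is centered Gaussian with the second moments of $(q_k,q_k',\theta)$.

Appendix A shows that the empirical law of the rows converges to this recursion as $d\to\infty$. In particular, the test loss converges to $\mathcal L(G_k)$.

**Comparison metrics.** The *disagreement* and the *separation* are

$$\mathrm{dis}_k=\frac1p\sum_j\mathbb P(q_{k,j}\ne q'_{k,j}),\qquad \mu_k=\min_{|u|=1,\ u',\,u''}\mathbb E(u\cdot q_k-u'\cdot q_k'-u''\cdot\theta)^2 .$$

Taking $u'=u$ and $u''=0$ gives $\mu_k\le C\,\mathrm{dis}_k$.

Constants $c,C>0$ may change from line to line but do not depend on $n$. A quantity is *negligible* if it is at most $Cn^{-c}$ outside an event of probability $Cn^{-c}$.

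### 5.2 Theorem Statements

Let $D=I$ for SGD and $D=(\operatorname{diag}\Sigma)^{-1/2}$ for Adam. For a potential $V$ with bounded Lipschitz derivative and a Brownian motion $Z$, consider

$$dW=-\gamma D\big[H\,v\,dt+\Sigma^{1/2}dZ\big]-\frac{\gamma^2}{2}\big(\Sigma_{jj}V'(W_j)\big)_{j\le p}\,dt,\qquad W_0=w_0. \tag{2}$$

Here $v=(Q(W_t),\theta)$, and $D,H,\Sigma$ are evaluated at $G(t)=\mathbb Evv^\top$.

**Theorem 5.1 (Learning curves).** *Equation (2) has a unique solution with continuous $G$. Each run below can be coupled with it so that the maximum distance between its reported weight and $W_{k/n}$ is negligible, and its loss is uniformly within $Cn^{-c}$ of $\mathcal L(G(k/n))$.*

1. *For STE-net under either optimizer, $V=0$.*
2. *For $\hat Q$-net under Adam, also $V=0$.*
3. *For $\hat Q$-net under SGD, $V=\log\varphi\circ M^{-1}$.*

The proof is in Appendix B. To see that the potential matters, take

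$$Q=\mathrm{sign},\qquad p=p_*=1,\qquad \theta=\pm1,\qquad \ell=\tfrac12(h-ah^*-\sigma z)^2,$$

with $0<a<1$ and $\sigma>0$. The error $e(t)=2\mathcal L(G(t))-\sigma^2$ equals $\mathbb E(Q(W_t)-a\theta)^2$. The best binary network has error $(1-a)^2$.

**Theorem 5.2 (Under SGD, estimators can beat the STE).** *In this model, under SGD:*

1. *For STE-net and every $\gamma$, $\ t^{-1}\int_0^te\to1-a^2$ as $t\to\infty$.*
2. *Let $\varphi$ be any even, nonconstant estimator that is nonincreasing on $[0,\infty)$. For all large $\sigma$ and $\gamma=\sigma^{-2}$, $\hat Q$-net has $\limsup_te(t)<1-a^2$.*
3. *If $\sigma^2>2(1-a)/a$, then for all $\gamma,\varepsilon>0$ some such estimator has $\limsup_te(t)\le(1-a)^2+\varepsilon$.*

The proof is in Appendix C. We now turn from losses to weights.

**Theorem 5.3 (No rule can track STE-net).** *Compare STE-net, under either optimizer, with any rule. Suppose that $\mu_{k_n}\ge e^{-O(n)}$ at some step $k_n=o(n)$. Then*

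$$\liminf_{n\to\infty}\mu_{\lfloor nt\rfloor}\ge ct\quad\text{and}\quad\liminf_{n\to\infty}\mathrm{dis}_{\lfloor nt\rfloor}\ge ct\qquad(0<t\le T),$$

*where $c>0$ does not depend on the rule. Under both optimizers, the hypothesis holds for the lr-tweak and for $\hat Q$-net with a curved estimator.*

**Theorem 5.4 (Universal disagreement).** *For each optimizer there are laws $\pi_t$ on $\mathbb R^p\times\mathbb R^p$, determined by STE-net alone, such that*

$$(w_{\lfloor nt\rfloor},w'_{\lfloor nt\rfloor})\Rightarrow\pi_t$$

*for every lr-tweak and, under Adam, for every $\hat Q$-net with a curved estimator. In all these cases $\mathrm{dis}_{\lfloor nt\rfloor}$ has the same limit $\mathrm{dis}(t)\ge ct$, and $\mathrm{dis}(t)/t$ has a finite positive limit as $t\downarrow0$.*

*For linear regression this slope is $(\gamma D\Delta\varpi)^2/\pi$. Here $D$ is evaluated at time $0$, and $\varpi$ is the sum of the standard normal density over $\mathcal B$.*

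These two theorems are proved in Appendices D and E.

### 5.3 On the Assumptions and Implications of the Theorems

**Rounding causes the disagreement.** Replace $Q$ by a bounded Lipschitz function and compare plain SGD with its lr-tweak. For $x_k=\mathbb E|w_k-w_k'|^2$, both $\mathbb E|N_k-N_k'|^2$ and $|G_k-G'_k|^2$ are at most $Cx_k$. Hence $x_{k+1}\le(1+C/n)x_k+C\varepsilon_n^2/n$, so $x_k\le C\varepsilon_n^2\to0$. With a true quantizer, the runs separate even in convex linear regression.

**The one-step bounds are not contradicted.** What fails is the expectation in [20] that the gradient term stays small. Also, the potential in (2) has relative order $\gamma$, which is consistent with their small-learning-rate argument.

**Limits of the model.** We train only the first layer, on fresh Gaussian data, and Adam's memory must lie between $\sqrt n$ and $n$ steps. The limits are iterated, so very small perturbations may need very large $d$ to be visible. The theorems give a mechanism consistent with the ResNet50 measurements of [20], but they do not cover that network. We report no experiments.

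## 6 Implications

**For practitioners.** In this regime, the shape of a positive weight estimator does not affect Adam's loss. Under SGD, an estimator that peaks at the boundaries pushes weights away from them, much like oscillation dampening [18]. It should be treated as a regularizer.

**For researchers.** Equivalence of large quantized models has to be stated in distribution. Two methods can have identical limiting learning curves and still disagree on a fixed fraction of weights when trained on the same minibatches.

## Appendix A. The Limit $d\to\infty$

**Lemma A.1.** *Fix $n$ and $k$. The empirical law of the rows of $(\theta,w_0,\xi_{\le k},\xi'_{\le k})$ converges weakly, in probability, to the law given by (1).*

*Proof.* We induct on $k$. Let $\mathbf V$ have rows $(q_k,q'_k,\theta)$. By the induction hypothesis and almost sure continuity, these bounded rows converge in empirical law jointly with the history. Hence $\mathbf V^\top\mathbf V/d$ converges.

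Condition on the past. Let $\Pi$ project onto the column space of $\mathbf V$, let $X$ be the $B\times d$ input matrix, and let $\mathbf R$ have rows $(R_a,R'_a)$. Since $\mathbf R$ depends on $X$ only through $X\Pi$, the gradient matrix has the law of

$$B^{-1/2}\Pi X^\top\mathbf R+B^{-1/2}\tilde X^\top\mathbf R-B^{-1/2}\Pi\tilde X^\top\mathbf R,$$

where $\tilde X$ is an independent copy of $X$.

By Gaussian integration by parts, the first term has mean $\sqrt{B/d}\,\mathbf V\,\mathbb E[\nabla(R,R')]^\top$. This gives the drift in (1). Its total variance is at most $\mathbb E|\Pi x|^2|(R,R')|^2=O(1)$, because $\Pi$ has bounded rank. The third term also has expected squared Frobenius norm $O(1)$. Errors of this size do not affect the limiting empirical law of $d$ rows.

Given $\mathbf R$, the second term has i.i.d. $N(0,\mathbf R^\top\mathbf R/B)$ rows. The law of large numbers, applied to $\mathbf R^\top\mathbf R/B$ and then to these rows, completes the induction. ∎

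SGD and Adam satisfy the continuity requirement because their weights have no atoms. Indeed, Adam's first step is $\pm\eta$, and $w_0$ has a density. Every other step is, given the past, a nonconstant analytic function of $N_{k,j}$, which is nondegenerate by (A2).

## Appendix B. Proof of Theorem 5.1

Call $X_t=w_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dZ$ *elliptic* if $b$ is adapted and bounded, and $\sigma$ is deterministic and piecewise continuous with $cI\preceq\sigma\sigma^\top\preceq CI$. We use three standard facts.

**(F1)** The probability that $X_{t,j}$ is within $r$ of $\mathcal B$ is at most $C\sqrt r$. On a time interval of length $\tau$, the maximal occupation density of $X_j$ exceeds $y$ with probability at most $Ce^{-cy^2/\tau}$. Without drift, the latter is the Gaussian tail of maximal Brownian local time [8]. By Girsanov's theorem and Cauchy–Schwarz, adding the drift changes a probability $P$ to at most $C\sqrt P$.

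**(F2)** If $b_s=b(s,X_s,\theta)$ with $b$ bounded and measurable, the equation has a unique strong solution [3]. By Aronson's Gaussian bounds [2], the density of $X_t$ given $\theta$ is bounded below on each compact set, uniformly in $t\le T$.

**(F3)** Put $If(t)=\int_0^t(t-s)^{-1/2}f(s)\,ds$. For bounded nonnegative functions on $[0,T]$, $f\le g+C\,If$ implies $f\le g+C'Ig$ [13, Lemma 7.1.1].

**Nondegeneracy.** All second-moment matrices satisfy $G\preceq C_*I$. Let $\mathcal K=\{\epsilon_0I\preceq G\preceq C_*I\}$. By (A1) and Gaussian interpolation, $\mathcal L,H,\Sigma$ are Lipschitz in $G$. By (A3), $\Sigma\succeq cI$ on $\mathcal K$.

For now, compose the coefficients in (1) and (2) with the nearest-point projection onto $\mathcal K$. For a piecewise continuous path $\Gamma$, let $W^\Gamma$ solve (2) with $\Gamma$ in place of $G$. Let $\mathcal T\Gamma(t)$ be the second-moment matrix of $(Q(W_t^\Gamma),\theta)$.

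By (A2), the coefficients are bounded independently of $\epsilon_0$. So, given $\theta$, $W_t^\Gamma$ lies within a bounded distance of a centered Gaussian with covariance between $I$ and $CI$. Each of the $2^p$ cells in which all coordinates occupy outermost bins therefore has probability at least $c$.

It follows that $\operatorname{Cov}(Q(W^\Gamma_t)\mid\theta)\succeq cI$, and hence $\mathcal T\Gamma\succeq c_0I$ with $c_0$ independent of $\epsilon_0$. The same bound holds for any solution of the unprojected equation. Fix $\epsilon_0=c_0/2$.

**Lemma B.1.** $|\mathcal T\Gamma-\mathcal T\tilde\Gamma|\le C\,I|\Gamma-\tilde\Gamma|$.

*Proof.* Condition on $\theta$. Let $K_{s,t}$ be the centered Gaussian density with covariance $\int_s^t\sigma\sigma^\top$. By Itô's formula, the density of $W_t^\Gamma$ satisfies

$$\rho_t=K_{0,t}*\rho_0-\int_0^t\nabla K_{s,t}*(b_s\rho_s)\,ds .$$

Put $g=|\Gamma-\tilde\Gamma|$. Differentiating Gaussian densities in their covariance gives

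$$\|\nabla K_{s,t}\|_1\le\frac C{(t-s)^{1/2}},\qquad\|\nabla K_{s,t}-\nabla\tilde K_{s,t}\|_1\le\frac{C\int_s^tg}{(t-s)^{3/2}},\qquad \|(K_{0,t}-\tilde K_{0,t})*\rho_0\|_1\le C\int_0^tg .$$

Also $|b_s-\tilde b_s|\le Cg(s)$. By Fubini, $f(t)=\|\rho_t-\tilde\rho_t\|_1$ satisfies $f\le C\,Ig+C\,If$. Apply (F3). ∎

Thus $\mathcal T$ is a contraction on continuous paths in the norm $\sup_te^{-\lambda t}|\Gamma(t)|$ for large $\lambda$. This proves existence and uniqueness for (2).

**Lemma B.2.** *Suppose a process $w$ satisfies the integral equation of $W^\Gamma$ with uniform error at most $\varepsilon$, outside an event of probability $\varepsilon$. Then $\sup_t|w_t-W^\Gamma_t|\le C\varepsilon^c$ outside an event of probability $C\varepsilon^c$. Moreover, $\sup_t\mathbb P(Q(w_t)\ne Q(W_t^\Gamma))\le C\varepsilon^c$.*

*Proof.* We may assume $\varepsilon$ is small. Split $[0,T]$ into $m=\lceil\frac12\log_2(1/\varepsilon)\rceil$ equal intervals and fix a small constant $y$. By (F1), outside probability $Cme^{-cm}$, all occupation densities of $W^\Gamma$ on all these intervals are at most $y$.

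Let $e_i$ be the supremum of $|w-W^\Gamma|$ on interval $i$. There the quantized values can differ only when a coordinate of $W^\Gamma$ is within $e_i$ of $\mathcal B$. So the integrated drifts differ by at most $C(y+T/m)e_i\le e_i/2$.

Hence $e_i\le2e_{i-1}+4\varepsilon$, and $\max_ie_i\le C2^m\varepsilon\le C\sqrt\varepsilon$. The last assertion follows from (F1). ∎

Write $N_k=\Sigma(G_k)^{1/2}\sqrt n\,(Z_{(k+1)/n}-Z_{k/n})$ and $\Gamma_n(t)=G_{\lfloor nt\rfloor}$.

**Lemma B.3.** *The reported weight at step $\lfloor nt\rfloor$ satisfies the equation of $W^{\Gamma_n}$, with the potential stated in Theorem 5.1, up to a negligible uniform error.*

*Proof.* Work in one coordinate $j$, on the event that all $|\xi_k|\le\log n$. Summing geometric weights shows that, for any sequence $y_l$,

$$\sum_{k<K}\sum_{l\le k}a_{kl}(\beta_1)y_l=\sum_{l<K}y_l+O(\max_l|y_l|). \tag{3}$$

*SGD.* Let $w$ be the run's own weight and put $\tilde w_K=w_0-(\eta/\alpha)\sum_{l<K}\varphi(w_l)\xi_l$. By (3), $|w_K-\tilde w_K|\le C\eta\log n$. Since $V'\circ M=\varphi'/\alpha$, Taylor's theorem gives

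$$M(\tilde w_{l+1})-M(\tilde w_l)=-\eta\psi_l\xi_l-\tfrac12\eta^2\psi_l^2V'(M(\tilde w_l))\xi_l^2+O(\eta^3\log^3n).$$

Here $\psi_l=\varphi(w_l)/\varphi(\tilde w_l)$ is predictable and bounded, and equals $1+O(\eta\log n)$. Sum over $l$. By Doob's inequality, replacing $\psi_l$ by $1$ and $\xi_l^2$ by $\Sigma_{jj}(G_l)$ has negligible cost. This gives (2). STE-net is the case $\varphi=1$.

*Adam, step 1: a predictable denominator.* Cauchy–Schwarz gives $|m_k|/s_k\le C\sqrt{k+1}$. So the first $k_0=\lceil n^{1/4}\rceil$ steps move the weight by $O(n^{-1/8})$.

For $k\ge k_0/2$ we have $a_{kl}(\beta_2)\le C/\min(k,n^\nu)$. Bernstein's inequality shows that, uniformly in such $k$, the sum $\sum_la_{kl}(\beta_2)\xi_l^2$ differs negligibly from

$$S_k:=\sum_la_{kl}(\beta_2)\Sigma_{jj}(G_l).$$

Hence $s_k\ge c$ and $|s_k-s_{k-1}|\le C\log^2n/\min(k,n^\nu)$.

In $m_k/s_k$, the terms with $k-l>\log^2n$ are smaller than any power of $n$. In the others, replace $s_k$ by $s_{l-1}$. The total cost is $O(n^{1/2-\nu}\log^6n)$, which is negligible because $\nu>1/2$. By (3),

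$$w_K=w_0-\eta\sum_{k_0\le l<K}\psi_l\xi_l+\text{negligible},\qquad\psi_l=\varphi(w_l)/\max(s_{l-1},c). \tag{4}$$

Again $\psi_l$ is predictable and bounded.

*Adam, step 2: the estimator cancels.* By (4) and the Gaussian martingale tail bound, all increments of $w$ over windows of $n^\nu\log^2n$ steps are uniformly negligible. The weights $a_{kl}(\beta_2)$ outside such a window sum to at most $e^{-\log^2n}$.

Since $\varphi$ is Lipschitz, $s_k^2=\varphi(w_k)^2S_k+\text{negligible}$. Doob's inequality now lets us replace $\psi_l$ in (4) by the deterministic number $S_{l-1}^{-1/2}$.

Thus $w$ is negligibly far from an elliptic process. By (F1), $\mathbb P(q_k\ne q_l)\le Cn^{-c}$ whenever $k$ and $l$ lie in one window. It follows that $S_{l-1}=\Sigma_{jj}(G_l)+O(n^{-c})$. One more use of Doob's inequality gives (2) with $V=0$. ∎

*Proof of Theorem 5.1.* Lemmas B.2 and B.3 give $|\Gamma_n-\mathcal T\Gamma_n|\le Cn^{-c}$. Lemma B.1 and (F3) then give $|\Gamma_n-G|\le Cn^{-c}$. So the projection onto $\mathcal K$ is inactive for large $n$, and the losses converge as claimed. Replacing $\Gamma_n$ by $G$ in Lemma B.3 has negligible cost, and Lemma B.2 finishes the proof. ∎

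The argument also gives

$$\max_k\mathbb P\big(q_k\ne Q(W_{k/n})\big)\le Cn^{-c}. \tag{5}$$

For an lr-tweak, all these conclusions hold with $V=0$ and with $n^{-1}$ replaced by $n^{-1}+|\varepsilon_n|$.

## Appendix C. Proof of Theorem 5.2

Here $Hv=Q(W)-a\theta$, $\ \Sigma=\sigma^2+e\in[\sigma^2,\sigma^2+4]$, and $e=1+a^2-2a\,\mathbb E[\theta Q(W)]$.

*Part 1.* Since $W(Q(W)-a\theta)\ge0$, Itô's formula gives $\mathbb EW_t^2\le1+Ct$. Also

$$\mathbb E[\theta W_t]=-\gamma\int_0^t\big(\mathbb E[\theta Q(W_s)]-a\big)\,ds .$$

So the time average of $\mathbb E[\theta Q(W)]$ tends to $a$, which proves the claim.

*A comparison.* For the other parts, $V$ is even, so by symmetry we may take $\theta=1$. In the clock $d\tau=\gamma^2\Sigma\,dt$, the process has unit noise and drift $-(Q(W)-a)/(\gamma\Sigma)-V'(W)/2$. This drift is at least

$$\tilde b(W)=-\tfrac12\lambda_+1_{W\ge0}+\tfrac12\lambda_-1_{W<0}-\tfrac12V'(W),\qquad \lambda_+=\frac{2(1-a)}{\gamma\sigma^2},\quad\lambda_-=\frac{2(1+a)}{\gamma(\sigma^2+4)} .$$

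Let $\tilde W$ have drift $\tilde b$ and the same noise and starting point. The function $\tilde b$ is a nonincreasing function plus a Lipschitz function. Gronwall's inequality for $(\tilde W-W)_+$ therefore gives $\tilde W\le W$.

The diffusion $\tilde W$ is positive recurrent. It converges in law to the density proportional to $e^{-V(u)-\lambda_\pm|u|}$ on $\pm u>0$. Hence

$$\liminf_t\frac{\mathbb P(W_t>0)}{\mathbb P(W_t<0)}\ge\frac{J(\lambda_+)}{J(\lambda_-)},\qquad J(\lambda)=\int_0^\infty e^{-V(u)-\lambda u}\,du .$$

*Part 2.* The function $e^{-V}$ is nondecreasing and nonconstant on $[0,\infty)$, so $\lambda J(\lambda)$ is strictly decreasing. With $\gamma=\sigma^{-2}$ and $\sigma\to\infty$, we have $\lambda_\pm\to2(1\mp a)$. The ratio therefore eventually exceeds $(1+a)/(1-a)$. This gives $\liminf_t\mathbb E[\theta Q(W_t)]>a$.

*Part 3.* The hypothesis says $\lambda_+<\lambda_-$. Let $e^{-V}$ equal $1$ on $[0,r]$ and rise smoothly to a constant value on $[r+1,\infty)$. If that constant is large, the ratio is at least $\frac12e^{(\lambda_--\lambda_+)r}$. Now take $r$ large. This potential comes from the estimator defined by $M^{-1}(u)=\int_0^ue^V$ and $\varphi=e^{V\circ M}$. ∎

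## Appendix D. Proof of Theorem 5.3

**Lemma D.1.** *Let $Y,Y'$ be jointly Gaussian, with $Y$ nondegenerate and $\operatorname{Cov}(Y\mid Y')\succeq a\operatorname{Cov}Y$ for some $a\in(0,1]$. For square-integrable $f(Y)$,*

$$\mathbb E\operatorname{Var}(f\mid Y')\ge a\operatorname{Var}f .$$

*If $f$ takes at most $m$ values, then also*

$$\mathbb E\operatorname{Var}(f\mid Y')\ge\frac{\sqrt a}{3m}\operatorname{Var}f .$$

*Proof.* Standardize $Y$ and diagonalize the covariance of $\mathbb E[Y\mid Y']$. Its eigenvalues $\rho_i$ are at most $1-a$. The Hermite expansion gives

$$\mathbb E\operatorname{Var}(f\mid Y')=\sum_{\mathbf k}\hat f(\mathbf k)^2\Big(1-\prod_i\rho_i^{k_i}\Big),$$

which proves the first bound.

For the second, let $J=\lceil\pi/\sqrt{8a}\rceil\le3/\sqrt a$, so that $\cos(\pi/2J)\ge1-a$. With an independent copy $\tilde Y$, set $Y_i=\cos(i\pi/2J)Y+\sin(i\pi/2J)\tilde Y$. The expansion shows that

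$$\mathbb E(f(Y_i)-f(Y_{i-1}))^2\le2\,\mathbb E\operatorname{Var}(f\mid Y').$$

Erasing loops from $f(Y_0),\dots,f(Y_J)$ leaves fewer than $m$ of the original increments. Therefore

$$(f(Y_J)-f(Y_0))^2\le m\sum_i(f(Y_i)-f(Y_{i-1}))^2 .$$

Take expectations and use the independence of $Y_0$ and $Y_J$. ∎

For STE-net and $1\le r\le k\le Tn$, define

$$A_{k,r}=\min_{|u|=1}\mathbb E\operatorname{Var}(u\cdot q_k\mid\omega,N_{<k-r}).$$

**Lemma D.2.** *For large $n$ and any second rule,*

$$\operatorname{Cov}(N_l\mid N_l')\succeq c\mu_l\operatorname{Cov}N_l,\qquad \mu_k\ge cA_{k,r}\Big(\min_{k-r\le l<k}\mu_l\Big)^{1/2}.$$

*Proof.* At step $l$, the definition of $\mu_l$ gives $\operatorname{Cov}(h\mid h',h^*)\succeq\mu_lI$. Apply the first bound of Lemma D.1 conditionally on $(h^*,z)$:

$$\mathbb E\operatorname{Var}(u\cdot R\mid h',h^*,z)\ge c\mu_l\,\mathbb E\operatorname{Var}(u\cdot R\mid h^*,z)\ge c\mu_l|u|^2 .$$

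The last step uses (A3) and compactness of $\mathcal K$. Since $R'$ is a function of $(h',h^*,z)$, the left side is at most

$$\min_{u'}\mathbb E(u\cdot R-u'\cdot R')^2=\operatorname{Var}(u\cdot N_l\mid N_l').$$

This proves the first claim.

Now condition on $\omega$ and on both noises before step $k-r$. Then $q_k$ is a function of $Y=(N_l)_{k-r\le l<k}$ with at most $|Q(\mathbb R)|^p$ values. The pair $(q_k',\theta)$ is a function of the corresponding $Y'$. The second bound of Lemma D.1 gives the second claim. ∎

**Lemma D.3.** *We have $A_{k,1}\ge e^{-Cn}$. There are $c_1,c_2>0$ such that $A_{k,r}\ge c\sqrt{r/n}$ whenever $n^{1-c_1}\le r\le c_2n$.*

*Proof.* Let $b=\max\mathcal B$. Compute the gradients in (1) with $q$ frozen at its top value. These gradients do not involve $w_0$. With probability at least $c^k$, the first $k-1$ of them lie in $[1,2]^p$. Each step then lowers every coordinate by an amount in $[\eta/2,2\eta]$, for a total displacement $O(\sqrt n)$.

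With conditional probability at least $e^{-Cn}$, the Gaussian $w_0$ makes this path end in $(b,b+\eta/2)^p$. In that case it is the true path.

At the next step, coordinate $j$ drops one bin if $\xi_j\in[1,2]$. It stays in its bin if $\xi_j\le-2/(1-\beta_1)$. Each of these $2^p$ patterns has probability at least $c$, which proves the first bound.

For the second bound, put $t=k/n$ and $\tau=r/n$, and choose $j$ with $u_j^2\ge1/p$. By (F2), with probability at least $c\sqrt\tau$, coordinate $j$ of $W_{t-\tau}$ is within $\sqrt\tau$ of $b$ and the others lie in $(b+1,b+2)$.

The subsequent drift is $O(\tau)$, while the noise has order $\sqrt\tau$. So for $\tau\le c_2$, coordinate $j$ ends in each of the two bins adjacent to $b$ with probability at least $c$, with the others in the top bin. Thus

$$\mathbb E\operatorname{Var}\big(u\cdot Q(W_t)\mid\omega,Z_{\le t-\tau}\big)\ge c\sqrt\tau. \tag{6}$$

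The square root of the left side is a seminorm dominated by the $L^2$ norm. By (5), $\sqrt{A_{k,r}}\ge c\tau^{1/4}-Cn^{-c}$. Choose $c_1$ small. ∎

**Growth of the separation.** Lemmas D.2 and D.3 with $r=1$ give $\mu_k\ge e^{-Cn}\sqrt{\mu_{k-1}}$. So $\mu_k\ge e^{-O(n)}$ for all $k\ge k_n$.

Put $r_i=2^i\lceil n^{1-c_1}\rceil$ and $y_i=c\,r_i/n$ with a small constant $c$. While $r_i\le c_2n$, the lemmas give the following implication:

$$\mu\ge x\text{ from step }K\text{ on}\quad\Longrightarrow\quad\mu\ge\sqrt{y_ix}\text{ from step }K+r_i\text{ on}.$$

After $O(\log n)$ applications with $i=0$, the lower bound is $y_0/2$. These applications take $o(n)$ steps. Since $y_i/2=y_{i+1}/4$, one application with $i+1$ raises the bound from $y_i/2$ to $y_{i+1}/2$.

Hence $\mu_k\ge y_i/2$ for $k\ge o(n)+2r_i$. Taking the largest $r_i\le n\min(t/4,c_2)$ proves $\liminf\mu_{\lfloor nt\rfloor}\ge ct$. The bound on the disagreement follows.

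**The listed runs satisfy the hypothesis.** Fix $k\le2$ and condition on $\theta$. Every grid vector is the common value of $q_k$ and $q_k'$ with probability at least $c$.

It therefore suffices to show that, for each $j$, the two vectors differ only in coordinate $j$ with probability at least $e^{-Cn}$. Some value of $q'_k$ then occurs with two values of $q_k$ that differ only there, and

$$\mu_k\ge\min_{|u|=1}\mathbb E\operatorname{Var}(u\cdot q_k\mid q_k',\theta)\ge e^{-Cn}.$$

Keep the other coordinates away from $\mathcal B$, and drop the index $j$. In all three cases $\xi_0=\xi_0'$. For a curved estimator, write $\varphi(b+x)=\varphi(b)+c'x^K+\cdots$ for small $x\ge0$, with $c'\ne0$.

*The lr-tweak.* If $\xi_0\in[1,2]$, the first steps differ by at least $\eta|\varepsilon_n|$. They do not depend on the position within the bin. An interval of starting points of that length puts the runs on opposite sides of a boundary.

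*$\hat Q$-net under SGD.* Let it start at $y\in[b+\eta,b+2\eta]$. It crosses $b$ when $\xi_0>\alpha(y-b)/(\eta\varphi(y))$. STE-net crosses when $\xi_0>(\alpha/\eta)\int_b^yds/\varphi(s)$. These thresholds are bounded and differ by at least $c\eta^K$.

*$\hat Q$-net under Adam.* The first steps coincide, so $\xi_1=\xi'_1$. Take $\xi_0\in[2,3]$, $\xi_1\in[\frac12,1]$ and $w_0\in(b+\eta,b+C\eta)$. The second steps have lengths $\eta\psi(x)$ and $\eta\psi(\varrho x)$, where

$$x=\frac{\xi_1}{\xi_0},\qquad\varrho=\frac{\varphi(w_0-\eta)}{\varphi(w_0)},\qquad\psi(x)=\frac{\sqrt{1+\beta_2}}{1+\beta_1}\cdot\frac{\beta_1+x}{\sqrt{\beta_2+x^2}} .$$

Both $\psi$ and $\psi'$ are at least $c$ on $[\frac17,\frac23]$. The number $\varrho-1$ has constant sign, and $c\eta^K\le|\varrho-1|\le C\eta$. So an interval of starting points of length $c\eta^{K+1}$, adjacent to $b+\eta+\eta\psi(x)$, separates the runs. ∎

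## Appendix E. Proof of Theorem 5.4

Throughout this appendix, $V=0$. We derive an equation for the correlation between the two noises, find its behavior near time zero, and show that this behavior determines the solution.

**The limiting equation.** Let $P(\cdot)$ be a measurable path of real $p\times p$ matrices with operator norm at most one. Under $\mathbb E^P$, let $Z,Z'$ be jointly Gaussian Brownian motions with independent joint increments and cross-variation $P(t)\,dt$. Let $W,W'$ be the corresponding solutions of (2) with the same $\omega$.

Expanding in Wiener chaos conditionally on $\omega$ [19] and using Itô's isometry gives

$$\mathbb E^P[f(\omega,Z)g(\omega,Z')]=\sum_{m\ge0}\mathbb E\int_{s_1<\dots<s_m}\big\langle f_m,(P(s_1)\otimes\dots\otimes P(s_m))g_m\big\rangle\,ds, \tag{7}$$

where $\sum_m\mathbb E\int|f_m|^2=\mathbb Ef^2$. In particular, the left side is continuous under pointwise convergence of $P$.

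Write $q=Q(W_t)$ and $q'=Q(W'_t)$. Let $(h,h',h^*)$ be centered Gaussian with the second moments of $(q,q',\theta)$ under $\mathbb E^P$. Define

$$\Phi_t(P)=\Sigma^{-1/2}\,\mathbb E[RR'^\top]\,\Sigma^{-1/2},\qquad\Sigma=\Sigma(G(t)).$$

Call a continuous path $P$ a *separating solution* if $P(t)=\Phi_t(P)$ and $1-\|P(t)\|\ge ct$ on $[0,T]$, for some $c>0$.

For two runs as in the theorem, let $P_n(t)$ be the cross-covariance of their standardized noises at step $\lfloor nt\rfloor$. Build both runs from Brownian motions under $\mathbb E^{P_n}$. By Appendix B, they approach $W$ and $W'$ respectively.

The map $t\mapsto Q(W_t)$ is continuous in $L^2$. So the functions $\mathbb Eq_{\lfloor nt\rfloor}q'^\top_{\lfloor nt\rfloor}$, and with them $P_n$, are asymptotically equicontinuous. Every subsequence therefore has a further subsequence along which $P_n$ converges uniformly to a continuous $P$.

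By (7), $P(t)=\Phi_t(P)$. Lemma D.2 gives $1-\|P_n(t)\|^2\ge c\mu_{\lfloor nt\rfloor}$, so Theorem 5.3 shows that $P$ is separating.

**Lemma E.1.** *There is a vector $\kappa\in(0,\infty)^p$ such that every separating solution satisfies*

$$U(t):=\mathbb E^P[q(q-q')^\top]=\tfrac t2\operatorname{diag}\kappa+o(t)\qquad(t\downarrow0).$$

*Proof.* Put $\delta_j=\mathbb E^P(q_j-q_j')^2=2U_{jj}$ and $\delta=\sum_j\delta_j$. Let $Y,Y'$ be the martingale parts of $W,W'$. The difference $J=Y-Y'$ is a centered Gaussian martingale, independent of $\omega$, with

$$S_j(t):=\operatorname{Var}J_{t,j}=\gamma^2\int_0^tD_{jj}^2\,\mathbb E(R_j-R_j')^2\,ds .$$

The separating property and (A1) give $ct^2\le S_j(t)\le C\int_0^t\delta$.

*Step 1: the order of growth.* Since the drift is bounded, disagreement in coordinate $j$ requires

$$\operatorname{dist}(w_{0,j}+Y_{t,j},\mathcal B)\le|J_{t,j}|+Ct. \tag{8}$$

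The initial density is bounded, so $\delta(t)\le Ct+C(\int_0^t\delta)^{1/2}$. Taking suprema over $[0,t]$ gives $\delta(t)\le Ct$, and hence $S_j(t)\le Ct^2$.

*Step 2: the disagreement set.* Fix $j$. Outside an event of probability $o(t)$, the following hold on $[0,t]$: $|Y|\le t^{0.4}$, $\ |J|\le t^{0.9}$, and the occupation density of $Y_j$ is at most $t^{0.4}$.

We may also discard the event that some $w_{0,l}$ with $l\ne j$ is within $2t^{0.4}$ of $\mathcal B$. That event is independent of (8), so it contributes $O(t^{1.4})$. The other coordinates now stay in their initial bins in both runs.

Fix everything except $x=w_{0,j}$, and put $x_b=b-Y_{t,j}$. Disagreement across $b$ requires $|x-x_b|\le2t^{0.9}$. For such $x$, both paths stay within $4t^{0.9}$ of the path $x_b+Y_j$.

That path spends time $O(t^{1.3})$ within this distance of $\mathcal B$. Both accumulated drifts therefore equal $I_b+O(t^{1.3})$, where $I_b=O(t)$ does not depend on $x$.

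Consequently, up to a set of $x$ of length $O(t^{1.3})$, the difference $q_j-q'_j$ equals $\Delta\operatorname{sign}J_{t,j}$ on an interval of length $|J_{t,j}|$ near each $b$, and vanishes elsewhere. Integrating over $x$ and then over the remaining variables gives

$$\delta_j=\Delta^2\varpi\sqrt{2S_j/\pi}+o(t),\qquad\mathbb P(q_j\ne q_j')=\delta_j/\Delta^2+o(t). \tag{9}$$

For $l\ne j$, it also gives $U_{lj}=\Delta\varpi\,\mathbb EQ(w_{0,l})\,\mathbb EJ_{t,j}+o(t)=o(t)$.

*Step 3: the slope.* Gaussian interpolation in the cross-covariance of $h$ and $h'$ gives

$$\mathbb E(R_j-R_j')^2=2\sum_{l,m}U_{lm}\mathbb E[\partial_lR_j\,\partial_mR_j]+o(t).$$

So $S_j'=\sum_l\Lambda_{jl}\delta_l+o(t)$, where $\Lambda_{jl}=\gamma^2D_{jj}^2\,\mathbb E(\partial_lR_j)^2$ is evaluated at time $0$.

Define $F_j(x)=\Delta^2\varpi\sqrt{(\Lambda x)_j/\pi}$. Let $x_j=\limsup\delta_j(t)/t$ for one separating solution, and $y_j=\liminf\delta_j(t)/t$ for another, possibly the same. By (9), these numbers are positive and finite, and $x\le F(x)$ and $y\ge F(y)$.

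With $\lambda=\max_jx_j/y_j$, we get $x\le F(\lambda y)\le\sqrt\lambda\,y$. Thus $\lambda\le1$. All the limits therefore exist and agree. ∎

**Lemma E.2.** *There is only one separating solution.*

*Proof.* Let $\mathbb B$ be the open operator-norm unit ball of complex $p\times p$ matrices.

*Step 1: $\Phi_t$ maps strictly inside $\mathbb B$.* Fix $t>0$ and a measurable function $\varrho<1$ on $(0,t)$. Write $q=A\theta+C_1\tilde q$, where $C_1$ is invertible, $\mathbb E\tilde q\tilde q^\top=I$ and $\mathbb E\tilde q\theta^\top=0$.

Read bilinearly, (7) defines $K=\mathbb E^P[\tilde q\tilde q'^\top]$ for all complex paths with $\|P(s)\|\le\varrho(s)$. For complex unit vectors $u,u'$, Cauchy–Schwarz gives

$$|u^\top Ku'|^2\le\sum_m\mathbb E\int|(u^\top\tilde q)_m|^2\prod_i\varrho(s_i)^2\,ds<1 .$$

The last inequality holds because, by (6), $u^\top\tilde q$ is not a function of $\omega$ alone. Compactness of the unit sphere gives $\|K\|\le c_\varrho<1$.

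Next write $h=Ah^*+C_1y$ and $h'=Ah^*+C_1y'$. For real $P$, the vectors $y,y'$ are standard Gaussians with cross-covariance $K$, independent of $h^*$. Expanding $\Sigma^{-1/2}R$ in Hermite polynomials of $y$ expresses $\Phi_t(P)$ as a series like (7) in the powers $K^{\otimes m}$.

The same estimate applies, with (A3) in place of (6). So $\Phi_t$ maps all these complex paths into one compact subset of $\mathbb B$. Both series converge uniformly. Hence $\Phi_t(P_\zeta)$ is holomorphic in $\zeta$ whenever each $P_\zeta(s)$ is holomorphic and obeys the bound $\varrho(s)$.

*Step 2: the Schwarz lemma.* For $A\in\mathbb B$, the map

$$T_A(X)=(I-AA^*)^{-1/2}(X+A)(I+A^*X)^{-1}(I-A^*A)^{1/2}$$

is a biholomorphism of $\mathbb B$ with $T_A(0)=A$ and inverse $T_{-A}$ [12]. Also, a matrix-valued holomorphic function on the unit disc with $f(0)=0$ and $\|f\|\le c$ satisfies $\|f(\zeta)\|\le c|\zeta|$.

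Let $P,\tilde P$ be separating solutions and put $E(t)=T_{-P(t)}(\tilde P(t))$. This is continuous on $(0,T]$. By Lemma E.1 and Gaussian interpolation, $\tilde P(t)-P(t)=o(t)$.

Apply the Schwarz lemma to $T_{-P(t)}$ on the disc of radius $1-\|P(t)\|$ centered at $P(t)$ in the direction of $\tilde P(t)$. For small $t$ it gives

$$\|E(t)\|\le\frac{\|\tilde P(t)-P(t)\|}{1-\|P(t)\|}\longrightarrow0 .$$

Suppose $E$ is not identically zero. Choose $0<r<\sup_t\|E(t)\|$, and let $t_0>0$ be the first time at which $\|E\|=r$. For $0<s<t_0$ and $|\zeta|\le1$, define

$$P_\zeta(s)=T_{P(s)}\big(\zeta E(s)/r\big).$$

Then $\max_{|\zeta|\le1}\|P_\zeta(s)\|<1$, $\ P_0=P$ and $P_r=\tilde P$.

By Step 1, $f(\zeta)=T_{-P(t_0)}(\Phi_{t_0}(P_\zeta))$ is holomorphic, with $f(0)=0$ and $\sup\|f\|<1$. So $\|f(r)\|<r$. But $f(r)=E(t_0)$ has norm $r$, a contradiction. ∎

*Proof of Theorem 5.4.* By Lemma E.2, $P_n$ converges to the same path $P$ for every second run in the theorem. Let $\pi_t$ be the law of $(W_t,W_t')$ under $\mathbb E^P$.

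Applying (7) to bounded continuous functions of $W_t$ gives convergence to $\pi_t$. Applying it to indicators of bins, together with (5), gives convergence of the disagreement. The lower bound is Theorem 5.3.

By (9), the initial slope is $\sum_j\kappa_j/(p\Delta^2)$, where $\kappa$ is the positive solution of $\kappa=F(\kappa)$. In linear regression, $p=1$ and $\Lambda=\gamma^2D^2$. Hence $\kappa=\Delta^4\varpi^2\gamma^2D^2/\pi$, which gives the stated slope. ∎
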